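# Short Convergence Proof for the Subgradient Algorithm on Riemannian Manifolds of Nonnegative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the Ferreira–Oliveira theorem on the subgradient algorithm for a real-valued convex function on a connected complete Riemannian manifold of nonnegative sectional curvature. If the step lengths tend to zero and have infinite sum, the lower limit of the function values is the infimum. If the steps are also square summable and a minimizer exists, the iterates converge to a minimizer. The proof consists of one distance inequality, derived here from the Jacobi equation and applied twice. No comparison theorem is quoted, and no bound on the subgradients is used.

**Key Words.** Convex programming, subgradient methods, Riemannian manifolds, nonnegative curvature, second variation.

## 1. Introduction

The subgradient method of Shor and Polyak (Refs. 1–2) was carried over to Riemannian manifolds by Ferreira and Oliveira (Ref. 3). They considered the problem

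$$\min_{x\in M} f(x),$$

with $M$ connected, complete, and of nonnegative sectional curvature, and with $f:M\to\mathbb R$ convex. Their main result (Ref. 3, Theorem 5.1) concerns step lengths with $\sum t_k=+\infty$ and $\sum t_k^2<+\infty$. It states that $\liminf f(x_k)=\inf f$, and that the iterates $x_k$ converge to a minimizer if there is one. Complexity estimates and extensions to curvature bounded below are found in Refs. 4–6.

The proofs in Refs. 3 and 6 run as follows. Toponogov's theorem yields a recursion for the distance in which the decrease is divided by the norm of the subgradient. The recursion shows that the iterates are bounded. A separate result then bounds the subgradients, and the recursion is used again. A theorem on quasi-Fejér sequences finishes the argument.

The proof below uses instead the inequality

$$d^2(x_{k+1},z)\le d^2(x_k,z)-2rt_k+t_k^2, \tag{1}$$

valid whenever $f\le f(x_k)$ on the closed ball of center $z$ and radius $r\ge0$. Neither the subgradient nor a function value appears in (1). Taking $r>0$ gives the first assertion directly, with no preliminary boundedness argument and with $t_k\to0$ in place of square summability. Taking $r=0$ gives the second. We obtain (1) from two applications of a single distance estimate, which is proved by one second variation and an elementary argument on an interval.

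The ideas have the following sources. Placing a ball inside a sublevel set is classical in linear spaces (Refs. 1, 2, 7). Its closest Riemannian use known to us is by Bento, Cruz Neto, Lopes, and Melo (Ref. 8, Theorem 2.3), on Hadamard manifolds with curvature bounded below. They too displace a tangent vector in the direction of the subgradient, and they estimate the displacement by hyperbolic trigonometry. Their setting meets ours only in Euclidean space. The distance estimate is the case of Toponogov's theorem used in Ref. 3, and our derivation specializes the known method of upper support functions (Refs. 9–10). The last step of the convergence proof is the usual Fejér argument (Refs. 11–12), written as the monotonicity of one sequence. Our contribution is the resulting proof, and in particular the observation that, in nonnegative curvature, the estimate which controls the step also controls the ball.

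## 2. Basic Concepts

Throughout, $M$ is a connected, complete, finite-dimensional Riemannian manifold, with distance $d$ and sectional curvature $K$. For $r\ge0$, we write

$$B[z,r]=\{y\in M: d(y,z)\le r\}.$$

A vector $w\in T_xM$ is called minimal from $x$ to $z$ if $\exp_xw=z$ and $\|w\|=d(x,z)$. The only results quoted in the proof are the three textbook facts of this section.

**Theorem 2.1** (Hopf and Rinow; Ref. 13, Chapter 7). The map $\exp_x$ is defined on all of $T_xM$, closed bounded subsets of $M$ are compact, and there is a minimal vector from any point to any other.

**Lemma 2.1** (Jacobi equation; Ref. 13, Chapters 3 and 5). Let $\alpha(t,\tau)$ be a smooth map into $M$ such that each curve $t\mapsto\alpha(t,\tau)$ is a geodesic. Put $T=\partial_t\alpha$ and $J=\partial_\tau\alpha$, and let $D_t,D_\tau$ denote covariant derivatives. Then,

$$D_tJ=D_\tau T,\qquad \langle D_t^2J,J\rangle=-K(T,J)\left(\|T\|^2\|J\|^2-\langle T,J\rangle^2\right),$$

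where the last expression is zero if $T$ and $J$ are linearly dependent.

**Definition 2.1.** A function $f:M\to\mathbb R$ is convex if $f\circ\gamma$ is convex for every geodesic $\gamma$. A vector $s\in T_xM$ is a subgradient of $f$ at $x$, written $s\in\partial f(x)$, if

$$f(\exp_xu)\ge f(x)+\langle s,u\rangle,\qquad\text{for all }u\in T_xM. \tag{2}$$

These are the definitions of Ref. 3, with each geodesic represented by its initial velocity.

**Theorem 2.2** (Refs. 14–15). A convex function $f:M\to\mathbb R$ is continuous and has a subgradient at every point.

The existence of subgradients serves only to define the algorithm.

## 3. Statement of the Problem and the Algorithm

Let $f:M\to\mathbb R$ be convex. Denote by $f^*\ge-\infty$ its infimum and by $\mathcal O^*$ its set of minimizers, which may be empty.

**Algorithm 3.1** (Ref. 3). Positive numbers $t_1,t_2,\dots$ are given.

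- Step 0. Take any $x_1\in M$, and set $k=1$.
- Step 1. Take any $s_k\in\partial f(x_k)$. Stop if $s_k=0$.
- Step 2. Set $v_k=-s_k/\|s_k\|$ and $x_{k+1}=\exp_{x_k}(t_kv_k)$. Increase $k$ by one, and return to Step 1.

If the algorithm stops, then $x_k\in\mathcal O^*$ by (2) and Theorem 2.1. We therefore assume from now on that the sequence $\{x_k\}$ is infinite.

## 4. Preliminary Results

We first prove the distance estimate up to a small error, and then remove the error. A reader willing to quote Toponogov's theorem may take Lemma 4.2 for granted and start at Lemma 4.3.

**Lemma 4.1.** Suppose that $K\ge0$. Let $w$ be minimal from $x$ to $z$, and let $u\in T_xM$. Then,

$$d^2(\exp_x(tu),z)\le\|tu-w\|^2+o(t^2),\qquad\text{as }t\to0.$$

**Proof.** Let $\sigma(\tau)=\exp_x(\tau w)$, $0\le\tau\le1$, and let $U$ be the parallel field along $\sigma$ with $U(0)=u$. Define

$$\alpha(t,\tau)=\exp_{\sigma(\tau)}\big(t(1-\tau)U(\tau)\big),\qquad J=\partial_\tau\alpha,\qquad E(t)=\int_0^1\|J(t,\tau)\|^2\,d\tau .$$

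The function $E$ is smooth. The curve $\alpha(t,\cdot)$ joins $\exp_x(tu)$ to $z$, so $d^2(\exp_x(tu),z)\le E(t)$ by the Cauchy–Schwarz inequality. At $t=0$, Lemma 2.1 and $K\ge0$ give

$$J=\sigma',\qquad D_tJ=D_\tau\big((1-\tau)U\big)=-U,\qquad\langle D_t^2J,J\rangle\le0.$$

Since $\sigma'$ and $U$ are parallel, differentiation under the integral sign yields

$$E(0)=\|w\|^2,\qquad E'(0)=-2\langle u,w\rangle,\qquad E''(0)\le2\|u\|^2 .$$

The claim follows from Taylor's formula. $\square$

**Lemma 4.2.** Suppose that $K\ge0$, and let $w$ be minimal from $x$ to $z$. Then,

$$d(\exp_xu,z)\le\|u-w\|,\qquad\text{for all }u\in T_xM. \tag{3}$$

**Proof.** Put $\gamma(t)=\exp_x(tu)$, and consider the continuous function

$$\varphi(t)=d^2(\gamma(t),z)-\|tu-w\|^2 .$$

We have $\varphi(0)=0$ and, by Lemma 4.1, $\varphi(t)\le o(t^2)$. We must show that $\varphi(1)\le0$.

Given $a\in\mathbb R$, let $w_a$ be minimal from $\gamma(a)$ to $z$. Lemma 4.1, applied at the point $\gamma(a)$ to the vector $\gamma'(a)$, gives

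$$\varphi(a+t)\le\|t\gamma'(a)-w_a\|^2-\|tu+(au-w)\|^2+o(t^2).$$

Because $\|\gamma'(a)\|=\|u\|$, the terms in $t^2$ cancel. Thus, for some $b\in\mathbb R$,

$$\varphi(a+t)\le\varphi(a)+bt+o(t^2). \tag{4}$$

Suppose that $\varphi(1)=2\epsilon>0$. The function $\psi(t)=\varphi(t)-\epsilon(t+t^2)$ vanishes at $0$ and $1$, and is negative for small $t>0$. Its minimum on $[0,1]$ is therefore attained at an interior point $a$. For small $t\ne0$, (4) then gives

$$0\le\psi(a+t)+\psi(a-t)-2\psi(a)\le-2\epsilon t^2+o(t^2)<0,$$

which is impossible. $\square$

**Lemma 4.3.** Suppose that $K\ge0$, and let $\{x_k\}$ be generated by Algorithm 3.1. If $z\in M$, $r\ge0$, and $f\le f(x_k)$ on $B[z,r]$, then (1) holds.

**Proof.** Let $w$ be minimal from $x_k$ to $z$. By (3), the point $y=\exp_{x_k}(w-rv_k)$ lies in $B[z,r]$. Hence, by (2),

$$0\ge f(y)-f(x_k)\ge\langle s_k,w-rv_k\rangle=\|s_k\|\big(r-\langle v_k,w\rangle\big),$$

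so that $\langle v_k,w\rangle\ge r$. A second application of (3) gives

$$d^2(x_{k+1},z)\le\|t_kv_k-w\|^2\le d^2(x_k,z)-2rt_k+t_k^2 .\qquad\square$$

## 5. Convergence of the Algorithm

Since $\sum t_k^2<+\infty$ implies $t_k\to0$, the next statement contains all of Theorem 5.1 of Ref. 3.

**Theorem 5.1.** Let $M$ be a connected complete Riemannian manifold with $K\ge0$, and let $f:M\to\mathbb R$ be convex. Let $\{x_k\}$ be an infinite sequence generated by Algorithm 3.1, where

$$t_k\to0,\qquad\sum_{k=1}^\infty t_k=+\infty. \tag{5}$$

Then:

(a) $\liminf_k f(x_k)=f^*$;

(b) if also $\sum_{k=1}^\infty t_k^2<+\infty$ and $\mathcal O^*\ne\emptyset$, then $\{x_k\}$ converges to a point of $\mathcal O^*$.

**Proof.** (a) If the assertion fails, there are $z\in M$ and $c\in\mathbb R$ with

$$f(z)<c<\liminf_kf(x_k).$$

By continuity, $f\le c$ on $B[z,r]$ for some $r>0$. Choose $m$ such that $f(x_k)\ge c$ and $t_k\le r$ for all $k\ge m$. By Lemma 4.3,

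$$d^2(x_{k+1},z)\le d^2(x_k,z)-rt_k,\qquad k\ge m.$$

Summing gives $r\sum_{k\ge m}t_k\le d^2(x_m,z)$, contrary to (5).

(b) For every $z\in\mathcal O^*$, Lemma 4.3 with $r=0$ shows that

$$a_k(z)=d^2(x_k,z)+\sum_{j\ge k}t_j^2$$

is nonincreasing in $k$. In particular, $\{x_k\}$ is bounded. By (a) and Theorem 2.1, there is a subsequence along which $f(x_k)\to f^*$ and $x_k$ tends to some point $x_*$. By continuity, $x_*\in\mathcal O^*$. The nonincreasing sequence $\{a_k(x_*)\}$ tends to zero along this subsequence, and hence tends to zero. Therefore, $x_k\to x_*$. $\square$

**Remark 5.1.** Inequality (1) also recovers the complexity estimate of Ref. 4. Let $K\ge0$, let $z\in\mathcal O^*$, and suppose that $f$ is Lipschitz with constant $L>0$. Put $\delta=\min_{k\le N}f(x_k)-f^*$. Lemma 4.3 applies with $r=\delta/L$ for every $k\le N$, and summation gives

$$\delta\le L\,\frac{d^2(x_1,z)+\sum_{k=1}^Nt_k^2}{2\sum_{k=1}^Nt_k}.$$

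## 6. Conclusions

The curvature hypothesis enters the proof at one point, the sign of $\langle D_t^2J,J\rangle$ in Lemma 4.1. The cut locus requires no separate treatment, because any minimal vector provides the upper estimate (4). Of the function $f$, we used only its continuity and inequality (2) at the iterates. Square summability of the steps was needed only for the convergence of the iterates. The argument is confined to $K\ge0$, since (3) fails in hyperbolic space; results that allow negative curvature are given in Refs. 5, 6, and 8.
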